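\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eone}{\mathbf{e}_1}
\newcommand{\uw}{\underline{w}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\newcommand{\ttl}[1]{\textit{(\textbf{#1}.)}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
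\newtheorem{remark}[theorem]{Remark}

\title{Multi-Topic Projected Opinion Dynamics on Directed Signed Networks:
Exact Conditions for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the projected opinion dynamics of Wankhede, Mandal, Mart\'inez and
Tallapragada, in which agents divide limited resources among several topics.
They proved that opinions approach the equilibrium set when the signed social
network is undirected. We drop this assumption and determine the networks on
which convergence is guaranteed. If agents may have several budgets, opinions
converge for all model parameters if and only if every strong component of the
network satisfies a linear matrix inequality in two diagonal matrices. When it
holds, every solution converges exponentially to a single equilibrium. When it
fails, an instance with at most three budgets per agent has a periodic solution.
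In the original model, with one budget per agent, the inequality remains
sufficient. We prove that it is also necessary there, already with three topics,
for structurally balanced networks, and for strongly connected networks with a
simple zero Laplacian eigenvalue and no reciprocal ties of opposite signs.
Closed-form examples illustrate both outcomes.
\end{abstract}

\section{Introduction}

People and organizations that divide money or time among competing uses pay
attention to how others divide theirs. This attention is rarely reciprocal. A
small firm may copy a market leader that ignores it, and one agent may imitate
another who is trying to be different. In such cases no common potential need
exist, and the budget constraints can interact with the asymmetry of the network
to keep opinions moving forever. In this paper, we ask on which networks the
opinions settle regardless of the agents' preferences, costs and budgets.

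\subsubsection*{Literature review}
Classical models of opinion formation are surveyed in~\cite{PT}, and antagonistic
ties are treated in~\cite{Altafini}. Our starting point is~\cite{WMMT}, which
models opinions under hard budget constraints as a projected dynamical system. Its
main result \cite[Theorem 4.5]{WMMT} is that on undirected networks every solution
approaches the equilibrium set. Convergence to a point is addressed there when the
Jacobian is positive semi-definite, and directed networks are left as future work.
For a different, saturating model, \cite{BFL} obtains oscillations on signed
networks, and \cite{TB} shows that heterogeneous linear constraints reweight an
undirected network.

Several mechanisms for convergence are known. For gradient systems with
constraints, \L ojasiewicz inequalities give convergence to a point~\cite{FNQ}.
For quadratic functions on polytopes the exponent is $1/2$~\cite{LT,LP}, which
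gives an exponential rate. We therefore do not regard the undirected case of our
theorem as new. Without symmetry, the usual hypothesis is monotonicity after a
diagonal scaling~\cite{Rosen}; see \cite{GP} and the recent
\cite[Theorem V.8]{LDS} for projected dynamics. A third mechanism is due to
Brayton and Moser~\cite{BM}, who add a quadratic form in the velocity to an
indefinite ``mixed potential''. Seung~\cite{Seung} uses such a function for smooth
gradient descent-ascent. Our Lyapunov function is of this type. These works give
sufficient conditions.

In the converse direction, convergence of symmetric neural networks need not
survive small asymmetries~\cite{DFNT}. Sharp conditions for best-response
dynamics, which differ from the dynamics considered here, are given in~\cite{Ghosh}
for several classes of games. We borrow two further ideas: the theorem of the
alternative for diagonal stability~\cite{BBP}, and the observation of~\cite{KS}
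that a multiplier test can become exact when the nonlinearities are vector valued.
We know of no earlier necessary and sufficient condition for convergence of the
model of~\cite{WMMT} on directed networks.

\subsubsection*{Statement of contributions}
\begin{enumerate}
\item For an arbitrary directed signed network, with several budgets per agent
allowed, we give a linear matrix inequality that is necessary and sufficient for
convergence under all parameters (Theorem~\ref{thm:main}). It yields exponential
convergence to a single equilibrium. It contains \cite[Theorem 4.5]{WMMT} as a
special case, and it covers networks that are neither potential nor monotone.
\item With one budget per agent, as in~\cite{WMMT}, we prove that the condition is
still exact for two classes. The first consists of the strongly connected networks
with a simple zero Laplacian eigenvalue and $a_{ik}a_{ki}\ge0$, where all positive
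preference weights are allowed (Theorem~\ref{thm:strong}). The second consists of
the structurally balanced networks (Theorem~\ref{thm:balanced}). In both, the
condition takes an explicit form. Necessity with one budget on arbitrary networks
remains open.
\item If a connected undirected network has a cycle and its Laplacian has a
negative eigenvalue, then almost every small directed perturbation of its arc
weights admits periodic opinions for suitable parameters
(Corollary~\ref{cor:fragile}).
\end{enumerate}

\subsubsection*{Notation}
Inequalities between vectors are entrywise, while $\succeq$ and $\succ$ denote the
semi-definite order. We write $\sym(X)=(X+X^\top)/2$, $\dg(X)$ for the vector of
diagonal entries of $X$, and $\ran X$ for its range. The all-ones vector is $\one$,
the first unit vector is $\eone$, and $\iota=\sqrt{-1}$. Norms and the projection
$\Proj$ are Euclidean. Simple eigenvalues are algebraically simple, and periodic
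solutions are nonconstant.

\section{Preliminaries}

Let $\mathcal X$ be a nonempty polytope with tangent cone $T_{\mathcal X}(x)$ and
normal cone $N_{\mathcal X}(x)$ at $x$. For any affine map $f$, the projected
dynamical system $\dot x=\Proj_{T_{\mathcal X}(x)}(-f(x))$ has a unique
Carath\'eodory solution on $[0,\infty)$ from each point of $\mathcal X$
\cite[Theorem 2.5]{NZ}. The solution is Lipschitz because $f$ is bounded on
$\mathcal X$. Moreau's decomposition states that
\begin{equation}\label{eq:moreau}
v=\Proj_{T_{\mathcal X}(x)}(u)\iff
v\in T_{\mathcal X}(x),\quad u-v\in N_{\mathcal X}(x),\quad \langle v,u-v\rangle=0 .
\end{equation}
The normal cone map has a closed graph and is monotone, that is,
$\langle\nu-\nu',x-x'\rangle\ge0$ for $\nu\in N_{\mathcal X}(x)$ and
$\nu'\in N_{\mathcal X}(x')$. We also use two classical results.

\begin{lemma}\ttl{Hoffman's bound~\cite{Hoffman}}\label{lem:hoffman}
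Given a polyhedron $\mathcal Y$ and a matrix $G$, there is a constant $h$ with the
following property. Whenever $\mathcal Y_b:=\{y\in\mathcal Y\mid Gy=b\}$ is
nonempty, $\dist(y,\mathcal Y_b)\le h\|Gy-b\|$ for all $y\in\mathcal Y$.
\end{lemma}

\begin{lemma}\ttl{Splitting of a semisimple eigenvalue~\cite[Chapter II]{Kato}}
\label{lem:kato}
Let zero be a semisimple eigenvalue of $\mathcal A_0$. Let the columns of $X_0$ and
$Y_0$ be bases of $\ker\mathcal A_0$ and $\ker\mathcal A_0^\top$ with
$Y_0^\top X_0=I$. If $\mathcal A(\eps)=\mathcal A_0+\eps^2\mathcal A_2+O(\eps^3)$,
then for each eigenvalue $\lambda$ of $Y_0^\top\mathcal A_2X_0$ the matrix
$\mathcal A(\eps)$ has an eigenvalue $\eps^2\lambda+o(\eps^2)$.
\end{lemma}

\section{Modeling and Problem Setup}

Each agent $i\in\V:=\{1,\dots,n\}$ holds an opinion $z_i\in\R^m$ on $m$ topics. As
in~\cite{WMMT}, its utility is
\[
U_i(z)=-\tfrac12(z_i-p_i)^\top D_i(z_i-p_i)-\tfrac12\sum_{k\in\V}a_{ik}\|z_k-z_i\|^2,
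\]
where $p_i$ is its preference and $D_i=\diag(w_i^1,\dots,w_i^m)$ contains its
preference weights. The influence matrix $A=(a_{ik})$ is an arbitrary real matrix
with zero diagonal. The network $\mathsf G$ has an arc $(i,k)$ when $a_{ik}\neq0$,
and we then say that $i$ \emph{listens to} $k$. Its Laplacian is
$L=(l_{ik}):=\diag(A\one)-A$. Agent $i$ uses $r_i\ge1$ resources, and its opinion
is confined to
\[
\K_i:=\{z_i\in\R^m\mid C_iz_i\le B_i,\ z_i\ge0\},\qquad
C_i\in\R^{r_i\times m},\quad B_i\in\R^{r_i}.
\]

\subsubsection*{\textbf{Projected Opinion Dynamics}}
Every agent follows the projected gradient of its own utility. Let
$\K:=\prod_i\K_i$, let $D$ be block diagonal with blocks $D_i$, and stack the $p_i$
into $p$. The resulting dynamics is
\begin{equation}\label{eq:pds}
\dot z=\Proj_{T_\K(z)}(-f(z)),\qquad f(z):=Jz-Dp,\qquad J:=D+L\otimes I_m ,
\end{equation}
and its equilibrium set is the closed set $\Eq=\{z\in\K\mid -f(z)\in N_\K(z)\}$.

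We fix the network and a vector $\uw\in\R^n_{\ge0}$ of lower bounds on the
preference weights, and let all other parameters vary. An \emph{instance} is a
choice of $m$ and of $(D_i,p_i,C_i,B_i)_{i\in\V}$ that satisfies the following
standing assumption.
\begin{enumerate}[label=\textbf{(SA)},leftmargin=*]
\item \ttl{Admissible parameters} For all $i$ and $j$, $w_i^j>\uw_i$ and $p_i\ge0$,
and all entries of $C_i$ and $B_i$ are positive.
\end{enumerate}
An instance is \emph{single-budget} if $r_i=1$ for all $i$.

\begin{remark}\ttl{Relation to the original model}
The model of~\cite{WMMT} consists of the single-budget instances with $\uw=0$ and
$A=A^\top$. Taking $r_i>1$ lets a topic consume, say, both money and time. Taking
$\uw$ just below the smallest weights of a given instance turns our results into a
sufficient test for that instance.
\end{remark}

A \emph{component} is a strongly connected component of $\mathsf G$. We order the
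components so that each agent listens only to its own and to earlier components.
Put $M:=L+\diag(\uw)$, and let $M_\C$ be its principal submatrix on a component
$\C$. The diagonal of $M_\C$ includes the weights of arcs that leave $\C$. We call
$\C$ \emph{reversible} if there are $\pi_i>0$ with $\pi_ia_{ik}=\pi_ka_{ki}$ for
all $i,k\in\C$.

\subsubsection*{Objectives}
We seek the pairs $(A,\uw)$ for which all solutions converge in every instance, and
then those for which this is true in every single-budget instance.

\section{Asymptotic Behavior of Opinions}

The answer is expressed through the following notion.

\begin{define}\ttl{Certificate}\label{def:cert}
A \emph{certificate} for a component $\C$ is a pair of real diagonal matrices
$Q=\diag(q)$ and $S=\diag(s)$, not both zero, such that
\begin{equation}\label{eq:lmi}
Q\succeq0,\qquad SM_\C=M_\C^\top S,\qquad Z:=\sym(QM_\C)+S\succeq0 .
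\end{equation}
\end{define}

\begin{remark}\ttl{Three mechanisms}
Certificates with $Q=0$ describe weighted potential games, and those with $S=0$
describe weighted monotone games. In general $S$ may be indefinite, and both
matrices may be needed (Section~\ref{sec:examples}). Under \eqref{eq:lmi},
$(Q,S)\neq(0,0)$ is equivalent to $\tr Q+\tr Z>0$. Thus the search for a
certificate is a single semi-definite feasibility problem.
\end{remark}

We first prove that certificates imply convergence. Strong connectivity allows us
to make the last inequality in \eqref{eq:lmi} strict.

\begin{lemma}\ttl{Strictness}\label{lem:strict}
Let $(Q,S)$ be a certificate for $\C$. Then $q_i=0$ implies $s_i>0$, and
$Z+\eps Q\succ0$ for every $\eps>0$.
\end{lemma}
\begin{proof}
If $q_i=0$, then $s_i=Z_{ii}\ge0$. Suppose that $q_i=s_i=0$. Since $Z\succeq0$, its
$i$th column vanishes, so $q_kl_{ki}=0$ for all $k\in\C\setminus\{i\}$. Also
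$s_kl_{ki}=s_il_{ik}=0$. Hence $q_k=s_k=0$ for every $k\in\C$ that listens to $i$.
By strong connectivity $Q=S=0$, a contradiction. Next, if $v^\top(Z+\eps Q)v=0$,
then $Qv=0$ and $0=v^\top Zv=\sum_{i:\,q_i=0}s_iv_i^2$. So $v=0$.
\end{proof}

For the next two lemmas, fix an instance and a component $\C$ with a certificate.
Let $H$ be the principal block of $J$ on $\C$, and put $\K_\C:=\prod_{i\in\C}\K_i$,
$\hQ:=Q\otimes I_m$ and $\hS:=S\otimes I_m$. The matrix $H-M_\C\otimes I_m$ is
diagonal, with entries at least $\eps_0:=\min_{i,j}(w_i^j-\uw_i)>0$. Hence $\hS H$
is symmetric and, for some $\kappa>0$,
\begin{equation}\label{eq:strict}
\sym(\hQ H)+\hS\succeq(Z+\eps_0Q)\otimes I_m\succeq2\kappa I .
\end{equation}
For a vector $b$, define the mixed potential
\[
\Phi_b(x):=\tfrac12x^\top\hS Hx-x^\top\hS b,\qquad \nabla\Phi_b(x)=\hS(Hx-b).
\]
When $S$ is indefinite, equilibria need not satisfy the first-order conditions for
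minimizing $\Phi_b$ on $\K_\C$. The argument of~\cite{LT} can nevertheless be
adapted, provided that we compare points within the same face.

\begin{lemma}\ttl{Error bound for the mixed potential}\label{lem:error}
There is $\gamma\ge1$ such that, for every $b$, there are a finite set
$\Lambda\subset\R$ and $\delta>0$ with the following property. If $x\in\K_\C$,
$\nu\in N_{\K_\C}(x)$ and $\|Hx-b+\nu\|<\delta$, then
$\dist(\Phi_b(x),\Lambda)\le\gamma\|Hx-b+\nu\|^2$.
\end{lemma}
\begin{proof}
Let $\F=\prod_i\F_i$ be a nonempty face of $\K_\C$, and let $N_\F$ be the normal
cone at the points of its relative interior. For $\nu\in N_\F$, each function
$\langle\nu_i,\cdot\rangle$ is constant on $\F_i$. Therefore
$\langle\hS\nu,x-x'\rangle=0$ for all $x,x'\in\F$. Define
\[
\mathcal Z_\F:=\{(x,\nu)\in\F\times N_\F\mid Hx+\nu=b\}.
\]
If $(x',\nu')\in\mathcal Z_\F$, then $\nabla\Phi_b(x')=-\hS\nu'$, and so
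\begin{equation}\label{eq:taylor}
\Phi_b(x)-\Phi_b(x')=\tfrac12(x-x')^\top\hS H(x-x'),\qquad\forall x\in\F .
\end{equation}
The right side is symmetric in $x,x'$ and the left side is antisymmetric. Hence
$\Phi_b$ takes a single value on each nonempty $\mathcal Z_\F$. Let $\Lambda$ be
the set of these values.

If $\mathcal Z_\F$ is empty, the closed set $H\F+N_\F$ does not contain $b$. Choose
$\delta>0$ smaller than the distance from $b$ to each of these finitely many sets.
Now let $(x,\nu)$ be as in the statement, and let $\F$ be the face that contains $x$
in its relative interior. Then $\mathcal Z_\F\ne\varnothing$. By
Lemma~\ref{lem:hoffman}, some $(x',\nu')\in\mathcal Z_\F$ satisfies
$\|x-x'\|\le h_\F\|Hx-b+\nu\|$, where $h_\F$ does not depend on $b$. The claim
follows from \eqref{eq:taylor}.
\end{proof}

We say that a Lipschitz curve $x$ on $[0,\infty)$ \emph{settles at rate} $\rho>0$ if
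$\int_t^\infty\|\dot x\|^2=O(e^{-2\rho t})$. The Cauchy--Schwarz inequality on unit
intervals then gives $\int_t^\infty\|\dot x\|=O(e^{-\rho t})$. In particular, $x$
has a limit $x^*$ and $\|x(t)-x^*\|=O(e^{-\rho t})$.

\begin{lemma}\ttl{Convergence under a settling input}\label{lem:settle}
For each $\rho>0$ there is $\rho'>0$ with the following property. Let $b$ be any
vector, let $g$ settle to zero at rate $\rho$, and let $x$ be a Lipschitz curve in
$\K_\C$ with $\dot x=\Proj_{T_{\K_\C}(x)}(-Hx+b+g)$ almost everywhere. Then $x$
settles at rate $\rho'$, and its limit satisfies $b-Hx^*\in N_{\K_\C}(x^*)$.
\end{lemma}
\begin{proof}
Let $\mathcal D$ be the full-measure set of times at which $x$ is differentiable and
satisfies the equation. By \eqref{eq:moreau}, applied to each agent, on $\mathcal D$
we have
\[
\dot x=-Hx+b+g-\nu,\qquad \nu_i\in N_{\K_i}(x_i),\qquad\langle\nu_i,\dot x_i\rangle=0 .
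\]
Define $V(t):=\frac12\dot x^\top\hQ\dot x+\Phi_b(x)$ for $t\in\mathcal D$. This
function is bounded.

\emph{Step 1: dissipation.} Since $\dot x$ may jump, we use the difference quotients
$x_h(t):=(x(t+h)-x(t))/h$, and likewise $g_h$ and $\nu_h$. Monotonicity of each
$N_{\K_i}$ and $q\ge0$ give $\langle\hQ x_h,\nu_h\rangle\ge0$. Thus, almost
everywhere,
\[
\tfrac{d}{dt}\,\tfrac12x_h^\top\hQ x_h\le\langle\hQ x_h,-Hx_h+g_h\rangle .
\]
Also, since $\langle\hS\nu,\dot x\rangle=0$,
\[
\tfrac{d}{dt}\Phi_b(x)=\langle\hS(g-\dot x-\nu),\dot x\rangle
=\langle\hS(g-\dot x),\dot x\rangle .
\]
Integrate the sum between times $t_1<t_2$ in $\mathcal D$, and let $h\downarrow0$.
Bounded convergence, \eqref{eq:strict} and Young's inequality yield
\[
V(t_2)-V(t_1)
\le\int_{t_1}^{t_2}\big(-2\kappa\|\dot x\|^2+\langle\hQ\dot g+\hS g,\dot x\rangle\big)
\le-\kappa\int_{t_1}^{t_2}\|\dot x\|^2+\theta(t_1)-\theta(t_2),
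\]
where $\theta(t):=\frac1{4\kappa}\int_t^\infty\|\hQ\dot g+\hS g\|^2=O(e^{-2\rho t})$.
So $V+\theta$ is nonincreasing on $\mathcal D$, the function $V$ has a limit
$V_\infty$ along $\mathcal D$, and
\begin{equation}\label{eq:tail}
\kappa\,\mathcal I(t)\le V(t)-V_\infty+\theta(t),\qquad
\mathcal I(t):=\int_t^\infty\|\dot x\|^2,\qquad t\in\mathcal D .
\end{equation}

\emph{Step 2: rate.} Take $\gamma,\Lambda,\delta$ from Lemma~\ref{lem:error}, and
note that $Hx-b+\nu=g-\dot x$. As $\mathcal I(0)<\infty$, there are times
$t_k\to\infty$ in $\mathcal D$ with $\dot x(t_k)\to0$. Hence
$\dist(V(t_k),\Lambda)\to0$, and $V_\infty\in\Lambda$. For all large
$t\in\mathcal D$ it follows that
\[
|V(t)-V_\infty|=\dist(V(t),\Lambda)\le\delta^2 .
\]
If $\|g-\dot x\|\ge\delta$, this quantity is at most $\|g-\dot x\|^2$. Otherwise it
is at most $\gamma\|g-\dot x\|^2+\|Q\|\|\dot x\|^2$, by Lemma~\ref{lem:error}. In
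both cases it is at most $\gamma'(\|\dot x\|^2+\|g\|^2)$, where
$\gamma':=2\gamma+\|Q\|$. Since $\dot{\mathcal I}=-\|\dot x\|^2$, \eqref{eq:tail}
gives
\[
\dot{\mathcal I}\le-(\kappa/\gamma')\,\mathcal I+O(e^{-2\rho t})
\]
for almost all large $t$. By Gr\"onwall's inequality, $x$ settles at rate
$\rho':=\frac12\min\{\rho,\kappa/(2\gamma')\}$. Finally, $\nu(t_k)\to b-Hx^*$, and
the normal cone map has a closed graph.
\end{proof}

We turn to the converse. The next lemma reduces the construction of periodic
opinions to a linear problem on the face where all budgets are exhausted.

\begin{lemma}\ttl{Realization of a linear oscillation}\label{lem:realize}
For the agents $i$ of a component $\C$, let $D_i$ and $C_i$ be as in (SA). Suppose
that $(v_i(t))_{i\in\C}$ is a nonconstant periodic $C^1$ curve with
\begin{equation}\label{eq:face}
C_iv_i=0,\qquad \dot v_i+D_iv_i+\sum_{k\in\C}l_{ik}v_k\in\ran C_i^\top,
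\qquad\forall i\in\C .
\end{equation}
Then these data extend to an instance that has a periodic solution and in which
$r_k=1$ for all $k\notin\C$.
\end{lemma}
\begin{proof}
For $i\in\C$, set $z_i^\circ=\one$ and $B_i=C_i\one$. For $k\notin\C$, choose any
admissible $D_k$, and set $C_k=\one^\top$, $B_k=1$, $z_k^\circ=\eone$ and $v_k=0$.
For small $\eps>0$, the curve $z(t):=z^\circ+\eps v(t)$ lies in $\K$ and exhausts
every budget. Define the preferences by
\[
D_ip_i=(Jz^\circ)_i+\lambda C_i^\top\one\quad(i\in\C),\qquad
D_kp_k=\lambda\eone\quad(k\notin\C).
\]
They are nonnegative for large $\lambda$.

For $i\in\C$, \eqref{eq:face} gives
$-f_i(z)-\dot z_i=C_i^\top(\lambda\one-\eps\beta_i(t))$, where $\beta_i$ is bounded
and independent of $\lambda$. For large $\lambda$ this vector lies in
$N_{\K_i}(z_i)$. It is orthogonal to $\dot z_i\in T_{\K_i}(z_i)$, because
$C_i\dot z_i=0$. For $k\notin\C$ and large $\lambda$, the first entry of
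$-f_k(z)=\lambda\eone-(Jz)_k$ is positive and is its largest entry at all times.
Hence $-f_k(z)\in N_{\K_k}(\eone)$. By \eqref{eq:moreau}, $z$ solves \eqref{eq:pds}.
\end{proof}

\begin{lemma}\ttl{Oscillation in the absence of a certificate}\label{lem:three}
If a component $\C$ with $\ell$ agents has no certificate, then some instance with
$m=2\ell+1$ and all $r_i\le3$ has a periodic solution.
\end{lemma}
\begin{proof}
Consider the nonempty convex set
\[
\mathcal U:=\big\{\big(\dg(M_\C R)+u,\ \dg(R+M_\C\Omega)\big)\ \big|\
R=R^\top\succ0,\ \Omega=-\Omega^\top,\ u>0\big\}\subset\R^{2\ell}.
\]
If $0\notin\mathcal U$, separation gives $(q,s)\ne0$ such that, for all $R,\Omega,u$
as above,
\[
\tr\big((QM_\C+S)R\big)+\tr(SM_\C\Omega)+q^\top u\ge0 .
\]
Varying $\Omega$, $u$ and $R$ shows in turn that $SM_\C$ is symmetric, that $q\ge0$,
and that $Z\succeq0$. This is a certificate, contrary to the hypothesis. So there
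are $R\succ0$ and a skew-symmetric $\Omega$ with
\[
\dg(M_\C R)<0,\qquad\dg(R+M_\C\Omega)=0 .
\]
Let $d_i:=-(M_\C R)_{ii}/R_{ii}>0$. For small $\omega>0$ the Hermitian matrix
$R+\iota\omega\Omega$ is positive definite, so it equals $\Psi\Psi^*$ for an
invertible $\Psi\in\mathbb C^{\ell\times\ell}$. Let $\psi_i$ and $\chi_i$ be the
$i$th rows of $\Psi$ and of $(\iota\omega I+M_\C+\diag(d))\Psi$. Since
$\Omega_{ii}=0$,
\[
\chi_i\psi_i^*=(M_\C R)_{ii}+d_iR_{ii}+\iota\omega\,(R+M_\C\Omega)_{ii}=0 .
\]
Thus the complex lines $\mathbb C\psi_i$ and $\mathbb C\chi_i$ are orthogonal.

Let $E$ be a real-linear isometry from $\mathbb C^\ell$ onto
$\one^\perp\subset\R^{2\ell+1}$. Set $D_i=(\uw_i+d_i)I$ and
$v_i(t)=E(e^{\iota\omega t}\psi_i)$. Let $C_i$ have the three rows
\[
\one^\top,\qquad(\one+\eps E\chi_i)^\top,\qquad(\one+\eps E(\iota\chi_i))^\top,
\]
which are positive for small $\eps>0$. Then $C_iv_i=0$, and
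$\dot v_i+D_iv_i+\sum_{k\in\C}l_{ik}v_k=E(e^{\iota\omega t}\chi_i)\in\ran C_i^\top$.
Lemma~\ref{lem:realize} completes the proof.
\end{proof}

Together, these lemmas give the main result.

\begin{theorem}\ttl{Exact condition for convergence}\label{thm:main}
Let $A$ be any directed signed network and let $\uw\ge0$. The following statements
are equivalent.
\begin{enumerate}
\item Every component has a certificate.
\item For every instance there is $\rho>0$ such that each solution of \eqref{eq:pds}
satisfies $\|z(t)-z^*\|=O(e^{-\rho t})$ for some $z^*\in\Eq$.
\item For every instance, each solution of \eqref{eq:pds} satisfies
$\dist(z(t),\Eq)\to0$.
\item No instance with $m\le2n+1$ and all $r_i\le3$ has a periodic solution.
\end{enumerate}
In 2), the rate $\rho$ can be chosen independently of the preferences $p$.
\end{theorem}
\begin{proof}
Assume 1). We show by induction along the order of the components that each of them
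settles, at a rate independent of $p$ and $z(0)$. Suppose that the components before
$\C$ settle, with limits $z_k^*$. The opinions in $\C$ then satisfy the equation of
Lemma~\ref{lem:settle} with
\[
b_i=D_ip_i+\sum_{k\notin\C}a_{ik}z_k^*,\qquad
g_i(t)=\sum_{k\notin\C}a_{ik}\big(z_k(t)-z_k^*\big).
\]
Only earlier components contribute to these sums, and $g=0$ for the first component.
By that lemma, $\C$ settles at a rate independent of $b$, and
$-f_i(z^*)\in N_{\K_i}(z_i^*)$ for $i\in\C$. This proves 2) and the last assertion.

Clearly 2) implies 3). A periodic curve that approaches the closed set $\Eq$ lies in
$\Eq$, where the velocity is zero. So 3) implies 4). Finally, 4) implies 1) by
Lemma~\ref{lem:three}.
\end{proof}

The next corollary recovers \cite[Theorem 4.5]{WMMT} in a stronger form. It also
extends the uniqueness and convergence assertions of \cite[Theorem 4.7]{WMMT} to
directed networks.

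\begin{corollary}\ttl{Reversible networks and very weak antagonism}
If every component is reversible, as is the case when $A=A^\top$, then every solution
converges exponentially to an equilibrium. The same holds on any directed network if
$\min_jw_i^j>2\sum_{k:\,a_{ik}<0}|a_{ik}|$ for all $i$, and then $\Eq$ is a singleton.
\end{corollary}
\begin{proof}
A reversible component has the certificate $(0,\diag(\pi))$. For the second claim,
take $\uw_i=2\sum_{k:\,a_{ik}<0}|a_{ik}|$, so that $M_{ii}=\sum_k|a_{ik}|$. Let $L'$
be the Laplacian of $(|a_{ik}|)_{i,k\in\C}$, and let $q>0$ satisfy $q^\top L'=0$. The
matrix $QL'$ has nonpositive off-diagonal entries and zero row and column sums, so
$\sym(QL')\succeq0$. Hence $v^\top QM_\C v\ge|v|^\top QL'|v|\ge0$, and $(Q,0)$ is a
certificate. Suppose that two equilibria agree on the components before $\C$, and let
$v$ be their difference on $\C$. Monotonicity gives $v^\top\hQ Hv\le0$, so $v=0$ by
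\eqref{eq:strict}. Uniqueness follows by induction.
\end{proof}

\begin{remark}\ttl{Nash equilibria}
If $\min_jw_i^j+\sum_ka_{ik}\ge0$ for all $i$, each $U_i$ is concave in $z_i$. As in
\cite[Theorem 5.1]{WMMT}, $\Eq$ is then the set of Nash equilibria, and this does not
require $A=A^\top$. For such instances, the limits in Theorem~\ref{thm:main} are Nash
equilibria.
\end{remark}

\section{When Each Agent Has a Single Budget}

Certificates are sufficient for single-budget instances, but Lemma~\ref{lem:three}
uses three resources. We now produce oscillations with one resource and three topics.
If all agents have the same costs and topic-independent weights, each eigenvalue of
the network appears twice on the face of exhausted budgets. We show that slightly
different costs and weights can split such a double eigenvalue into a nonreal pair.

\begin{lemma}\ttl{Oscillation caused by heterogeneous costs}\label{lem:one}
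Let $\mu\le0$ be a simple eigenvalue of $M_\C$, with right and left eigenvectors $x$
and $y$ such that $y^\top x=1$. Put $\tM:=M_\C-\mu I$ and
$\Theta:=\diag(y)\tM\diag(x)$. Suppose that $\Theta\ne\Theta^\top$ and that at least
one of the following holds:
\[
\text{(a) } \mu<0;\qquad\text{(b) } x_iy_i<0\text{ for some }i;\qquad
\text{(c) }\sym(\Theta)\not\succeq0 .
\]
Then some single-budget instance with three topics has a periodic solution.
\end{lemma}
\begin{proof}
\emph{Step 1: a $2\times2$ matrix.} We first find vectors $u,u'$ with
\begin{equation}\label{eq:pair}
u'^\top\Theta u=1,\qquad u^\top\Theta u'=-1,
\end{equation}
and with $u^\top\Theta u<0$ in case (c). If $\Theta$ is skew-symmetric, then (c) does
not hold, and any pair with $u'^\top\Theta u=1$ will do. Otherwise the set
$\{u\mid u^\top\Theta u\ne0\}$, or $\{u\mid u^\top\Theta u<0\}$ in case (c), is open
and nonempty. It therefore contains a vector $u$ with $\Theta u\ne\Theta^\top u$.
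These two distinct vectors have the same nonzero inner product with $u$, so they are
linearly independent. Hence \eqref{eq:pair} can be solved for $u'$.

Let $\beta:=u'^\top\Theta u'$. For $\tau>0$, put $\Xi:=[\,u\ \ \tau u'\,]$ and
$\delta:=-u^\top\Theta u-\tau^2(1+\beta)$. Then
\[
\Gamma:=\Xi^\top\Theta\,\Xi+\diag(\delta,0)=
\begin{bmatrix}-\tau^2(1+\beta)&-\tau\\ \tau&\tau^2\beta\end{bmatrix}
\]
has trace $-\tau^2$ and determinant $\tau^2+O(\tau^4)$. Fix $\tau$ so small that the
eigenvalues of $\Gamma$ are nonreal and, in case (c), $\delta>0$. Choose numbers $h_i$
with $\frac23\sum_ix_iy_ih_i=\delta$ as follows. In cases (a) and (c), take
$h_i=3\delta/2$. In case (b) the products $x_iy_i$ take both signs, so we can take all
$h_i\ge0$.

\emph{Step 2: the instance.} Let $\xi_i^\top$ be the $i$th row of $\Xi$, and set
\[
\mathbf n:=\frac{\one}{\sqrt3},\qquad
E:=\begin{bmatrix}2/\sqrt6&0\\-1/\sqrt6&1/\sqrt2\\-1/\sqrt6&-1/\sqrt2\end{bmatrix}.
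\]
The matrix $[\,\mathbf n\ \ E\,]$ is orthogonal. For small $\eps>0$, and with
$\sigma>0$ to be chosen, define
\[
C_i:=(\mathbf n+\eps E\xi_i)^\top,\qquad
D_i:=(\uw_i-\mu+\sigma)I+\eps^2h_i\eone\eone^\top .
\]
Since $\mu<0$ or all $h_i\ge0$, these data satisfy (SA) for all small $\eps$ and every
$\sigma>0$. The columns of $E_i:=E-\eps\mathbf n\xi_i^\top$ form a basis of
$\ker C_i$, and $E_i^\top E_k=I+\eps^2\xi_i\xi_k^\top$. Write $v_i=E_i\eta_i$. Then
\eqref{eq:face} is equivalent to $\dot\eta=-(\mathcal A(\eps)+\sigma I)\eta$, where
\[
(\mathcal A(\eps)\eta)_i=(E_i^\top E_i)^{-1}\Big(\sum_{k\in\C}\tM_{ik}E_i^\top E_k\eta_k
+\eps^2h_iE_i^\top\eone\eone^\top E_i\eta_i\Big).
\]

\emph{Step 3: the spectrum.} We have
$\mathcal A(\eps)=\tM\otimes I_2+\eps^2\mathcal A_2+O(\eps^3)$, with
\[
(\mathcal A_2\eta)_i=\sum_{k\in\C}\tM_{ik}\big(\xi_i\xi_k^\top-\xi_i\xi_i^\top\big)\eta_k
+h_i\diag(\tfrac23,0)\,\eta_i .
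\]
Zero is a semisimple double eigenvalue of $\tM\otimes I_2$, with right and left bases
$x\otimes I_2$ and $y\otimes I_2$. Because $\tM x=0$, the terms with $\xi_i\xi_i^\top$
cancel, and
\[
(y\otimes I_2)^\top\mathcal A_2(x\otimes I_2)
=\sum_{i,k}\Theta_{ik}\xi_i\xi_k^\top+\diag(\delta,0)=\Gamma .
\]
By Lemma~\ref{lem:kato}, for small $\eps$ the matrix $\mathcal A(\eps)$ has a nonreal
eigenvalue with negative real part. Let $-\sigma$ be this real part. Then
$\mathcal A(\eps)+\sigma I$ has a nonzero imaginary eigenvalue, so \eqref{eq:face} has
a periodic solution. Lemma~\ref{lem:realize} completes the proof.
\end{proof}

We apply this lemma first to the consensus eigenvector $\one$. This gives an exact
result under the parameter assumptions of~\cite{WMMT}.

\begin{theorem}\ttl{Strongly connected networks}\label{thm:strong}
Let $\uw=0$, let $\mathsf G$ be strongly connected, and let zero be a simple eigenvalue
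of $L$. Let $y^\top L=0$, $\one^\top y=1$ and $Y:=\diag(y)$. Assume that
$a_{ik}a_{ki}\ge0$ for all $i,k$, or that $YL$ is not symmetric. If
\begin{equation}\label{eq:explicit}
y>0\quad\text{and}\quad\big(\,YL=L^\top Y\ \text{ or }\ YL+L^\top Y\succeq0\,\big),
\end{equation}
then in every instance every solution converges exponentially to an equilibrium.
Otherwise, some single-budget instance with three topics has a periodic solution.
\end{theorem}
\begin{proof}
Under \eqref{eq:explicit}, $(0,Y)$ or $(Y,0)$ is a certificate, and
Theorem~\ref{thm:main} applies. Conversely, suppose that no single-budget instance with
three topics has a periodic solution.

If $YL$ is not symmetric, use Lemma~\ref{lem:one} with $\mu=0$, $x=\one$ and
$\Theta=YL$. Conditions (b) and (c) must both fail, so $y\ge0$ and $\sym(YL)\succeq0$.
Thus $(Y,0)$ is a certificate, and Lemma~\ref{lem:strict} gives $y>0$.

If $YL$ is symmetric, then $y_ia_{ik}=y_ka_{ki}$ and, by assumption,
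$a_{ik}a_{ki}\ge0$. Hence $y_i>0$ and $a_{ik}\ne0$ imply $y_k>0$. Some entry of $y$ is
positive, so $y>0$ by strong connectivity. In both cases \eqref{eq:explicit} holds.
\end{proof}

For a fixed strongly connected arc set, zero is a simple eigenvalue of $L$ for almost
all weights. Indeed, the linear coefficient of the characteristic polynomial of $L$ is
a polynomial in the weights, and it is nonzero when all weights are positive. This
leads to the following statement about the symmetry assumption of~\cite{WMMT}.

\begin{corollary}\ttl{Approximate symmetry is not enough}\label{cor:fragile}
Let $\uw=0$ and $A=A^\top$. Suppose that the undirected network is connected and
contains a cycle of length at least three, and that $L$ has a negative eigenvalue. Then
almost every $A'$ that has the same arcs as $A$ and is sufficiently close to $A$ admits
a single-budget instance with three topics and a periodic solution.
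\end{corollary}
\begin{proof}
Near $A$, the signs of the weights do not change, and the Laplacian $L'$ of $A'$ has an
eigenvalue with negative real part. This rules out $\sym(YL')\succeq0$ with $y>0$. For
almost every $A'$, zero is a simple eigenvalue of $L'$, and the products of the weights
along the two orientations of the cycle differ. This rules out $YL'=L'^\top Y$ with
$y>0$. Now apply Theorem~\ref{thm:strong}.
\end{proof}

Our last result needs neither connectivity nor a simple zero eigenvalue, and it allows
any $\uw$. We call $\mathsf G$ \emph{structurally balanced} if every directed cycle has
an even number of negative arcs. This includes all networks made of two factions, with
friendly ties inside each faction and antagonistic ties between them.

\begin{theorem}\ttl{Structurally balanced networks}\label{thm:balanced}
Let $\mathsf G$ be structurally balanced and let $\uw\ge0$. Suppose that, for each
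component $\C$, either $\C$ is reversible or $M_\C$ has no negative real eigenvalue.
Then in every instance every solution converges exponentially to an equilibrium.
Otherwise, some single-budget instance with three topics has a periodic solution.
\end{theorem}
\begin{proof}
Fix a component $\C$ and an agent in it. All closed walks have positive sign, so all
walks from that agent to a given $i\in\C$ have the same sign. Let $\Sigma$ be the
diagonal matrix of these signs. Then $\Sigma M_\C\Sigma$ has nonpositive off-diagonal
entries. By the Perron--Frobenius theorem, the eigenvalue $\mu$ of $M_\C$ with smallest
real part is real and simple. Its right and left eigenvectors can be chosen with
$\Sigma x>0$, $\Sigma y>0$ and $y^\top x=1$. With $\Pi:=\diag(y_i/x_i)\succ0$, we have
\[
\Theta:=\diag(y)(M_\C-\mu I)\diag(x)=\diag(x)\,\Pi(M_\C-\mu I)\diag(x).
\]
This matrix has nonpositive off-diagonal entries and zero row and column sums, so
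$\sym(\Theta)\succeq0$. If $\mu\ge0$, it follows that $(\Pi,0)$ is a certificate. If
$\C$ is reversible, $(0,\diag(\pi))$ is a certificate. The first claim now follows from
Theorem~\ref{thm:main}.

If $\mu<0$ and $\C$ is not reversible, then $\Pi M_\C$ is not symmetric, and neither is
$\Theta$. Case (a) of Lemma~\ref{lem:one} gives the second claim.
\end{proof}

\begin{remark}\ttl{Two factions}
Let $\uw=0$, and let $\mathsf G$ be strongly connected and structurally balanced, with
at least one negative arc. The row sums $\sum_k(a_{ik}-|a_{ik}|)$ of $\Sigma L\Sigma$
are nonpositive and not all zero, so $\mu<0$. Hence all single-budget instances converge
if and only if the network is reversible. For these networks, the symmetry assumed
in~\cite{WMMT} is necessary up to a positive rescaling of the rows of $A$.
\end{remark}

\section{Examples}\label{sec:examples}

Both examples have $\uw=0$ and are solved in closed form.

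\subsubsection*{An imitator and a contrarian}
Let $n=2$, $a_{12}=a>0$ and $a_{21}=-b<0$. No certificate has $Q=0$, since the network
is not reversible and $S$ would be positive definite by Lemma~\ref{lem:strict}. No
certificate has $S=0$, since then $q_2>0$ and $Z_{22}=-q_2b<0$. However, for
$Q=\diag(b,a)$ and $S=\sigma\diag(-b,a)$, the matrix $SL$ is symmetric and
\[
Z=\diag\big(b(a-\sigma),\,a(\sigma-b)\big).
\]
If $b\le a$, any $\sigma\in[b,a]$ gives a certificate, so opinions converge in every
instance. If $b>a$, take one topic, $w_1+w_2=b-a$, and $w_1>0$ small. Then $\tr J=0$
and $\det J=aw_2+w_1w_2-bw_1>0$. With $p_i=C_i=1$ and $B_i=2$, the interior equilibrium
$\one$ is surrounded by periodic solutions. Thus convergence is guaranteed exactly when
the imitator reacts at least as strongly as the contrarian.

\subsubsection*{A cycle created by the budgets}
Let $n=m=3$, $a_{12}=1/4$ and $a_{23}=a_{31}=-2$, with no other arcs. This network is
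structurally balanced and not reversible. Let $P$ be the cyclic shift of the three
topics, let $c=(2,1,1)^\top$, and set $C_i=(P^{i-1}c)^\top$. Choose
$D_i=(\alpha-l_{ii})I$, where $\alpha:=(5+\sqrt{285})/24\approx0.912$. All weights are
positive, and each $U_i$ is strictly concave in $z_i$.

The compression of $P$ to $c^\perp$ has trace $-5/6$ and determinant $5/6$. It
therefore has the eigenvalue $\lambda=(-5+\iota\sqrt{95})/12$. Let $u$ be a
corresponding eigenvector, and put $\zeta=e^{-2\pi\iota/3}$. Then
$\zeta\lambda=\alpha+\iota\omega$, with $\omega=(5\sqrt3-\sqrt{95})/24\ne0$. With
$(\theta_1,\theta_2,\theta_3)=(1,4,-2)$, substitution shows that
\[
v_i(t)=\theta_i\operatorname{Re}\big(e^{\iota\omega t}(\zeta P)^{i-1}u\big)
\]
satisfies \eqref{eq:face}. Lemma~\ref{lem:realize} then supplies preferences and budgets
for which the opinions are periodic. The unconstrained dynamics $\dot z=-f(z)$ has no
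periodic solution, since the eigenvalues of $-J$ are $1-\alpha$, $\zeta-\alpha$ and
$\bar\zeta-\alpha$, and none of them lies on the imaginary axis.

\section{Conclusions}

We characterized the directed signed networks on which projected opinion dynamics with
several budgets converges for all parameters. The condition is a linear matrix
inequality for each strong component, and it guarantees exponential convergence to a
single equilibrium. With one budget per agent, we proved that it remains exact for the
classes in Theorems~\ref{thm:strong} and~\ref{thm:balanced}. We do not know whether one
budget suffices for the converse on every network. Our converse results construct
periodic solutions for suitably chosen parameters. Whether these can always be made
attracting is a second open question.

\end{document}
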